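# A Short Proof of a Corrected Risk Formula for Lipschitz Regularized IRM

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yu et al. (2022) evaluates the bias, the variance and the expected mean square error of Lipschitz regularized invariant risk minimization (LipIRM) in one dimension. As printed, that theorem is false, and a constant regression function is already a counterexample. In this paper, we give a corrected evaluation of all three quantities, for the same estimator and any number of domains, with a short self-contained proof. Completing a square reduces the nonconvex IRM penalty to a linear system with one unknown per domain. Two exponential test functions then replace the solution of a boundary value problem. Neither analytic coefficients nor small noise is needed.

## 1 Introduction

Invariant risk minimization (IRM; Arjovsky et al. 2019) seeks out-of-distribution (OoD) generalization by asking one predictor to be stationary in several training domains at once. To cope with data of uneven density and noise, Yu et al. (2022) combine domain-wise IRM penalties with a spatially varying penalty on the derivative. Their Theorem 1 expresses the error of this estimator in closed form. Its derivation converts an optimality condition into a boundary value problem, which is solved with Green functions under an analyticity assumption.

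Our aim is a simpler proof. We cannot prove the printed statement, because it is false even to leading order. The IRM term of the bias has the wrong coefficients, the variance lacks a factor $1/4$, and the integrated error lacks a boundary term. We therefore prove the theorem with these three corrections.

Our contributions are the following. (i) We refute the printed formula by an elementary example. (ii) We prove the corrected formulas for every global minimizer of the empirical loss, using three short lemmas and no results from spline theory. (iii) We derive the consequences for the choice of the regularization strength, and we extend the formulas to IRM penalties that grow with the sample size.

## 2 Preliminaries

**Regression on several domains.** There are finitely many training domains $e$. Domain $e$ has a density $r_e$ on $[0,1]$ and $N_e$ samples with labels $y_e^{(i)}=f_*(x_e^{(i)})+\epsilon_e^{(i)}$. The noise at $x$ has variance $\sigma_e^2(x)$. Put $r=\sum_e r_e$ and $N=\min_e N_e$, and let $P_e$ denote the average over the samples of domain $e$. For example, $P_e[\epsilon v]=N_e^{-1}\sum_i\epsilon_e^{(i)}v(x_e^{(i)})$. Integrals are over $[0,1]$. As in Yu et al., expectations are over the noise only.

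**LipIRM.** For the square loss, $\partial_w P_e[(wf-y)^2]$ equals $2P_e[f(f-y)]$ at $w=1$. The LipIRM loss is therefore

$$
L(f)=\underbrace{\sum_e P_e[(f-y)^2]}_{\text{ERM}}+\underbrace{4\sum_e\eta_e\big(P_e[f(f-y)]\big)^2}_{\text{IRM penalty}}+\underbrace{\lambda\int\rho\,(f')^2}_{\text{Lipschitz penalty}},
$$

where $\eta_e$, $\lambda$ and $\rho$ are positive. We minimize over the Sobolev space $H=H^1(0,1)$. A minimizer exists, since a minimizing sequence is bounded in $H$ and so has a subsequence that converges both weakly and uniformly. Let $\hat f$ be any measurable choice of minimizer. Its expected MSE is $\mathcal R(\hat f)=\mathbb E\int(\hat f-f_*)^2$.

**The published formula.** Theorem 1 of Yu et al. writes $\mathcal R(\hat f)$ as the integral of squared bias plus variance, and asserts that

$$
\mathbb E^2[\hat f-f_*]=\lambda^2\left[\frac{(\rho f_*')'}{r}-\sum_e\frac{\hat r_ef_*}{4\eta_e\,r\int\hat r_e^3f_*^2/r^2}\right]^2,\qquad
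\operatorname{Var}[\hat f-f_*]=\frac1{\sqrt\lambda}\sum_e\frac{\hat r_e\sigma_e^2}{N_e\,r\sqrt{r\rho}}.\tag{1}
$$

It assumes that $\rho$ and $r$ are positive and analytic, that $f_*$ is three times differentiable, that $\lambda\ll1$, and that the noise is small relative to $f_*$. The empirical density $\hat r_e$ is defined there as a sum of Dirac masses, whose cube has no meaning. We thus read (1) as a claim about leading terms, with $\hat r_e$ standing for $r_e$.

## 3 Our Method

We treat the ERM and Lipschitz terms together as the squared norm of the inner product

$$
\langle u,v\rangle=\sum_eP_e[uv]+\lambda\int\rho\,u'v'.\tag{2}
$$

Up to a constant, the loss is then a squared distance plus finitely many squared scalars. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $h$ | The bandwidth $\sqrt\lambda$. |
| $\kappa$ | The error scale $\lambda^2+1/(N\sqrt\lambda)$. |
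| $\Delta$ | The design discrepancy $\max_e\sup_t\lvert P_e[\mathbf 1_{[0,t]}]-\int_0^tr_e\rvert$. |
| $\lVert\cdot\rVert$ | The norm of the inner product (2). |
| $K_x$ | The element of $H$ with $\langle K_x,v\rangle=v(x)$ for all $v\in H$. |

*Table 1: Main symbols.*

### 3.1 Closed Form of the Expected MSE

We take limits as $N\to\infty$, keeping $f_*,\rho,r_e,\sigma_e,\eta_e$ fixed, and assume the following.

- (i) $\rho\in C^1[0,1]$ and $r\in C[0,1]$ are positive, and $f_*\in C^2[0,1]$.
- (ii) All $r_e$ and $\sigma_e$ are bounded, and are continuous outside a null subset of $(0,1)$. We call their common points of continuity *regular*.
- (iii) $\epsilon_e^{(i)}=\sigma_e(x_e^{(i)})\upsilon_e^{(i)}$, where the $\upsilon_e^{(i)}$ are independent copies of a fixed variable $\upsilon$ with mean $0$ and variance $1$.
- (iv) $\lambda\to0$ and $\Delta=o(\sqrt\lambda)$.

Assumption (i) is weaker than its published counterpart, and the noise need not be small. The others make explicit what a formula such as (1) presupposes: meaningful point values, independent errors, and samples that follow their densities. For inputs drawn independently from the $r_e$, we have $\Delta=O(\sqrt{\log N/N})$ almost surely. In that case (iv) holds whenever $\log N/N\ll\lambda\ll1$.

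Define a vector of functions $\phi$, two matrices $M,D$ and a linear functional $B$ by

$$
\phi_e=\frac{r_ef_*}{r},\qquad M_{ee'}=\int r\phi_e\phi_{e'},\qquad D=\operatorname{diag}\Big(\frac1{4\eta_e}\Big),\qquad B(v)=\int(\rho f_*')'v-\big[\rho f_*'v\big]_0^1.
$$

Functionals act on vectors entrywise. With $\theta=(D+M)^{-1}B(\phi)$, put

$$
\beta=\frac{(\rho f_*')'}{r}-\sum_e\theta_e\frac{r_ef_*}{r},\qquad
V=\frac1{4\sqrt\lambda}\sum_e\frac{r_e\sigma_e^2}{N_e\,r\sqrt{r\rho}},\qquad
\Gamma=\frac12\sum_{j\in\{0,1\}}\Big(\frac{\rho(j)}{r(j)}\Big)^{3/2}f_*'(j)^2.
$$

**Theorem 1 (Corrected evaluation of the expected MSE).** *Assume (i)–(iv).*

*(a) The expected MSE satisfies*

$$
\mathcal R(\hat f)=\int\Big(\mathbb E^2[\hat f-f_*]+\operatorname{Var}[\hat f-f_*]\Big)=\Gamma\lambda^{3/2}+\int(\lambda^2\beta^2+V)+o(\Gamma\lambda^{3/2}+\kappa).
$$

*(b) If $N\lambda\to\infty$, then at every regular $x\in(0,1)$,*

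$$
\mathbb E^2[\hat f(x)-f_*(x)]=\lambda^2\beta(x)^2+o(\kappa).
$$

*(c) If $N\lambda\to\infty$ and $\mathbb E\upsilon^4<\infty$, then at every regular $x\in(0,1)$,*

$$
\operatorname{Var}[\hat f(x)-f_*(x)]=V(x)+o(\kappa).
$$

*For $N^{-4/7}\ll\lambda\ll N^{-1/3}$, the errors in (b) and (c) are $o(\lambda^2)$ and $o(1/(N\sqrt\lambda))$, respectively.*

The last range contains the choice $\lambda\asymp N^{-2/5}$ of Yu et al. The fourth moment is not among their hypotheses, and we use it only for (c).

The proof has two ingredients. First, comparing the loss at $\hat f$ with the loss at $f_*$ shows that the error is small. Stationarity then determines the IRM multipliers through a linear system, up to a quadratic remainder. We never need a sufficient condition for optimality, so nonconvexity causes no difficulty. Second, we never compute $K_x$. A growing exponential weight shows that it is localized, and a decaying exponential identifies its limiting shape. Appendices A.1–A.4 contain the whole proof.

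### 3.2 Comparison with the Published Formula

The failure of (1) can be seen without Theorem 1.

**Proposition 1.** *Take one domain, $r=\rho=f_*=1$, $\eta=2$ and $0<\lambda\le1$, with noise equal to $\pm\sigma$ with equal probability. For every design,*

$$
\|\hat f-f_*\|_\infty\le7\sigma/\sqrt\lambda .
$$

*Proof.* We have $L(\hat f)\le L(1)\le9\sigma^2$. Hence $|\hat f-y|\le3\sigma$ at some sample, and $|\hat f-1|\le4\sigma$ there. Also $\int|\hat f'|\le3\sigma/\sqrt\lambda$. Adding the two bounds gives the claim. ∎

For small $\lambda$ and $0<\sigma\le\lambda^2$, this example satisfies all the published hypotheses. Its bias is at most $7\lambda^{3/2}$ in absolute value, whereas (1) gives $\lambda/8$.

Theorem 1 locates the discrepancies when the noise level is fixed and $\lambda=N^{-2/5}$.

1. **Bias.** The coefficient of $r_ef_*/r$ must be $\theta_e$. In the example, $\beta=0$. In general, $\theta_e$ tends to zero with $\eta_e$, while the printed coefficient diverges.
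2. **Variance.** The printed value is $4V$. Rescaling $\lambda$ does not repair this, since that would also change the term $\lambda(\rho f_*')'/r$, which is correct.
3. **Boundary.** By (1), the integrated squared bias would be $O(\lambda^2)$. It is of order $\lambda^{3/2}$ unless $f_*'(0)=f_*'(1)=0$.

### 3.3 Optimal Regularization Strength

Suppose that $\int r_e\sigma_e^2>0$ for every $e$. Then $W=\sqrt\lambda\int V$ is of order $1/N$ and does not depend on $\lambda$. Differentiating the leading terms of Theorem 1(a) gives their minimizer:

$$
\lambda^*=\Big(\frac{W}{3\Gamma}\Big)^{1/2}\ \text{ if }\Gamma>0,\qquad
\lambda^*=\Big(\frac{W}{4\int\beta^2}\Big)^{2/5}\ \text{ if }\Gamma=0<\int\beta^2.
$$

The order $N^{-2/5}$ recommended by Yu et al. is thus right in the second case. In the first case it gives a risk of order $N^{-3/5}$, while $\lambda^*$ gives $N^{-3/4}$.

**Extension to growing IRM penalties.** Yu et al. go on to choose $\eta_e$ proportional to $N_e$, with each group of inputs belonging to one domain. When the domains have disjoint supports, $M$ is diagonal with entries $\int r_ef_*^2$. The next result covers this situation whenever those entries are positive. Its proof, in Appendix A.5, changes the function with which $\hat f$ is compared.

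**Proposition 2.** *If $M$ is nonsingular, Theorem 1 remains valid when the $\eta_e>0$ depend on $N$ in an arbitrary way.*

## 4 Related Work

The problem and the loss are due to Yu et al. (2022). The arXiv text of their paper omits the appendix to which it refers, so our description of their derivation follows the outline in their Section 3.1. We know of no other proof or correction of their theorem.

Without the IRM term, $\hat f$ is a smoothing spline. The closest work is that of Wang, Du and Shen (2013), who obtain the interior asymptotic mean and variance for a varying penalty through a boundary value problem and its Green function. Their variance contains the constant $1/4$, as does the formula of Cao et al. (2021), which builds on theirs. The local kernel approximation goes back to Silverman (1984), and exponential decay of spline weights to Nychka (1995). Rice and Rosenblatt (1983) showed for cubic splines that the boundary can dominate the integrated squared bias.

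Our tools also have precedents. The scaled Sobolev norm, its comparison with the empirical norm, and the second moment bound for the noise appear in Eggermont and LaRiccia (2006). The exponential weight is the device of Combes and Thomas (1973) and Agmon (1982). Linearizing a penalized estimator is standard; see Cox and O'Sullivan (1990) and Shang and Cheng (2013). What we add is the counterexample, the treatment of the IRM term, and the combination of these tools into a direct proof.

## 5 Conclusion

We have shown that the published risk formula for LipIRM needs three corrections, and we have proved the corrected formula by energy estimates and finite-dimensional linear algebra. To leading order, the IRM penalty shifts the bias within the span of the functions $r_ef_*/r$ and leaves the variance unchanged. These conclusions concern the one-dimensional theory and do not address the experiments of Yu et al.

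## Appendix A: Proofs

Throughout, $N$ is large. The positive constants $c,C$ do not depend on $N$, $\lambda$ or the realized noise. An empirical distribution function of $N$ points has a jump of at least $1/N$, so $\Delta\ge1/(2N)$. Hence (iv) implies $Nh\to\infty$.

### A.1 The Norm

For absolutely continuous $g$, averaging the identity $g(x)=g(1)-\int_x^1g'$ gives Koksma's inequality

$$
\Big|P_e[g]-\int r_eg\Big|\le\Delta\int|g'|.\tag{3}
$$

**Lemma 1.** *Uniformly over $u,v\in H$,*

$$
\|v\|^2\asymp\int\big(v^2+h^2(v')^2\big),\qquad
\Big|P_e[uv]-\int r_euv\Big|\le o(1)\|u\|\|v\|,\qquad
\|v\|_\infty\le Ch^{-1/2}\|v\|.
$$

*Proof.* Write $|v|_h^2=\int(v^2+h^2(v')^2)$. By (3) and Cauchy–Schwarz,

$$
\Big|P_e[uv]-\int r_euv\Big|\le\frac\Delta h\,|u|_h|v|_h.
$$

Since $\Delta/h\to0$ and $r,\rho$ are bounded above and below, taking $u=v$ gives the first claim. The second then follows. For the third, choose an interval $I\subset[0,1]$ of length $h$ containing $x$. Then $|v(x)|\le h^{-1}\int_I|v|+\int_I|v'|\le2h^{-1/2}|v|_h$. ∎

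In particular, $K_x$ exists by the Riesz representation theorem. It satisfies $K_x(t)=\langle K_x,K_t\rangle=K_t(x)$ and $\|K_x\|\le Ch^{-1/2}$.

### A.2 The Kernel

Let $(Q,q)$ be either $(P_e,r_e)$ or $(\int_0^1,1)$. Put $\nu=2$ if $0<x<1$, and $\nu=1$ if $x\in\{0,1\}$.

**Lemma 2.** *For all $x,t\in[0,1]$,*

$$
|K_x(t)|\le Ch^{-1}\exp(-c|t-x|/h),\qquad Q[|K_x|]+h\,Q[K_x^2]\le C.\tag{4}
$$

*If $x$ is regular and $\psi$ is bounded, measurable and continuous at $x$, then*

$$
Q[\psi K_x]\to\frac{\psi q}{r}(x),\qquad h\,Q[\psi K_x^2]\to\frac{\psi q}{2\nu\,r\sqrt{r\rho}}(x).\tag{5}
$$

*Proof.* **Decay.** Let $\omega(t)=\exp(c|t-x|/h)$ and $v=\omega K_x$. The product rule gives $K_x'\,(\omega^2K_x)'=(v')^2-(c/h)^2v^2$ almost everywhere. For a small enough constant $c$, Lemma 1 therefore yields

$$
v(x)=\langle K_x,\omega^2K_x\rangle=\|v\|^2-c^2\int\rho v^2\ge\tfrac12\|v\|^2\ge C^{-1}h\|v\|_\infty^2.
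$$

Thus $\|v\|_\infty\le C/h$, which is the first bound in (4). The second follows because, by (3),

$$
Q\big[h^{-1}\exp(-a|\cdot-x|/h)\big]\le C_a\quad\text{for each fixed }a>0.\tag{6}
$$

**Shape.** Fix $x$, and put

$$
\ell=h\sqrt{\rho(x)/r(x)},\qquad k(t)=\frac{\exp(-|t-x|/\ell)}{\nu\,r(x)\,\ell}.
$$

Away from $x$ we have $h^2\rho(x)k''=r(x)k$. The one-sided slopes of $k$ at $x$ have absolute value $1/(\nu h^2\rho(x))$. Integrating by parts on each of the $\nu$ sides of $x$ gives, for all $v\in H$,

$$
\int\big(r(x)kv+h^2\rho(x)k'v'\big)=v(x)+o(1)\|v\|_\infty.
$$

The error comes from the endpoints other than $x$, where $k'$ is exponentially small.

The left side differs from $\langle k,v\rangle$ by $o(h^{-1/2})\|v\|$. Indeed, continuity gives

$$
\|(r-r(x))k\|_2+h\|(\rho-\rho(x))k'\|_2=o(h^{-1/2}),
$$

and Lemma 1, with $\|k\|=O(h^{-1/2})$, lets us replace $\int rkv$ by $\sum_eP_e[kv]$. Hence $|\langle k-K_x,v\rangle|\le o(h^{-1/2})\|v\|$ uniformly in $v$. Taking $v=k-K_x$ and applying Lemma 1 gives $\|k-K_x\|_\infty=o(1/h)$.

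**Limits.** By (4) and (6), the region $|t-x|>Th$ contributes $O(\exp(-cT/2))$ to the left sides of (5). The same holds with $k$ in place of $K_x$, after decreasing $c$ if necessary. For fixed $T$, the remaining region has $Q$-mass $O(h)$, and on it $\psi=\psi(x)+o(1)$ and $K_x=k+o(1/h)$. Letting $h\to0$ and then $T\to\infty$, we may thus replace $\psi$ by $\psi(x)$ and $K_x$ by $k$.

Both $k$ and $hk^2$ have total variation $O(1/h)$. So (3) and the continuity of $q$ at $x$ give

$$
Q[k]=q(x)\int k+o(1),\qquad h\,Q[k^2]=q(x)\,h\int k^2+o(1).
$$

Finally, $\int k\to1/r(x)$ and $\int k^2\sim1/(2\nu r(x)^2\ell)$. This proves (5). ∎

### A.3 The IRM Penalty

Integration by parts gives $B(v)=-\int\rho f_*'v'$ for $v\in H$. Define $b,p_e,z_e\in H$ by

$$
\langle b,v\rangle=\lambda B(v),\qquad\langle p_e,v\rangle=P_e[f_*v],\qquad\langle z_e,v\rangle=P_e[\epsilon v].
$$

Let $p$ be the vector with entries $p_e$, and put

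$$
z=\sum_ez_e,\qquad\xi_e=P_e[\epsilon f_*],\qquad\zeta=\langle p,z\rangle-\xi,\qquad S=\|b\|+\sum_e\|z_e\|.
$$

Since $|P_e[uv]|\le\|u\|\|v\|$ and $\|f_*\|\le C$, we have $\|p_e\|\le C$ and $|\xi|+|\zeta|+|\lambda B(p)|\le CS$. Let $\hat M$ be the Gram matrix of the $p_e$, and put $\hat A=D+\hat M$. As $\hat M$ is positive semidefinite, $\hat A^{-1}$ is bounded.

**Lemma 3.** *For every realization of the noise, $\hat f-f_*=u_0+u_1+u_2$, where*

$$
u_0=b-\lambda p^\top\hat A^{-1}B(p),\qquad u_1=z-p^\top\hat A^{-1}\zeta,\qquad\|u_2\|\le C\min(S,S^2).
$$

*Proof.* Completing the square shows that $L(f_*+u)$ equals, up to a term independent of $u$,

$$
J(u)=\|u-b-z\|^2+4\sum_e\eta_eg_e(u)^2,
$$

where

$$
g_e(u)=P_e[(f_*+u)(u-\epsilon)]=\langle p_e,u\rangle-\xi_e+P_e[u^2]-\langle z_e,u\rangle.
$$

Now let $u=\hat f-f_*$ and $\gamma_e=4\eta_eg_e(u)$. From $J(u)\le J(0)\le CS^2$ we obtain

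$$
\|u\|+|\gamma|\le CS.\tag{7}
$$

The derivative of $J$ at $u$ vanishes in every direction $v$, which means that

$$
\langle u-b-z+p^\top\gamma,\,v\rangle=\sum_e\gamma_e\big(\langle z_e,v\rangle-2P_e[uv]\big).
$$

Since $\|u\|\le CS$, it follows that

$$
\|u-b-z+p^\top\gamma\|\le CS|\gamma|.\tag{8}
$$

Substituting (8) into $D\gamma=g(u)=\langle p,u\rangle-\xi+O(S^2)$ gives

$$
\hat A\gamma=\lambda B(p)+\zeta+O(S^2+S|\gamma|).\tag{9}
$$

Solve (9) for $\gamma$ and insert the result in (8). By (7), this gives $\|u_2\|\le CS^2$. Also $\|u_2\|\le\|u\|+\|u_0\|+\|u_1\|\le CS$. ∎

### A.4 Proof of Theorem 1

In Lemma 3, $u_0$ is deterministic and $u_1$ has mean zero. We evaluate the three terms in turn.

**The deterministic term.** By Lemma 2, $p_e(x)=P_e[f_*K_x]$ is uniformly bounded and tends to $\phi_e(x)$ at every regular point, including $0$ and $1$. Bounded convergence and Lemma 1 give

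$$
B(p)\to B(\phi),\qquad\hat M_{ee'}=P_e[f_*p_{e'}]=\int r_ef_*p_{e'}+o(1)\to M_{ee'}.
$$

Thus $\hat A^{-1}B(p)-\theta\to0$. Put $\alpha_j=(-1)^j\rho(j)f_*'(j)$ for $j=0,1$. Since $b(x)=\lambda B(K_x)$,

$$
u_0=\lambda(\alpha_0K_0+\alpha_1K_1+\beta_h),\qquad\beta_h(x)=\int(\rho f_*')'K_x-p(x)^\top\hat A^{-1}B(p).
$$

By Lemma 2, $\beta_h$ is uniformly bounded and $\beta_h-\beta\to0$ at regular points. At interior points, $K_0$ and $K_1$ tend to zero by (4). Hence

$$
u_0(x)=\lambda\beta(x)+o(\lambda)\quad\text{at every regular }x\in(0,1).\tag{10}
$$

Moreover,

$$
\int u_0^2=\Gamma\lambda^{3/2}+\lambda^2\int\beta^2+o(\Gamma\lambda^{3/2}+\lambda^2).\tag{11}
$$

If $\Gamma=0$, both $\alpha_j$ vanish and (11) is bounded convergence. If $\Gamma>0$, then (5) with $\nu=1$ gives $\lambda^2\sum_j\alpha_j^2\int K_j^2\sim\Gamma\lambda^{3/2}$, and all other terms in $\int u_0^2$ are $O(\lambda^2)$ by (4).

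**The linear noise term.** Since $z(x)=\sum_eP_e[\epsilon K_x]$, independence gives

$$
\mathbb E z(x)^2=\sum_eN_e^{-1}P_e[\sigma_e^2K_x^2].
$$

Each $\zeta_e=\sum_{e'}P_{e'}[\epsilon p_e]-P_e[\epsilon f_*]$ is a sum of noise averages with bounded deterministic weights. Therefore $\mathbb E|\zeta|^2\le C/N=o(1/(Nh))$. By Lemma 2, $\mathbb Eu_1(x)^2\le C/(Nh)$ for all $x$, and

$$
\mathbb Eu_1(x)^2=V(x)+o\Big(\frac1{Nh}\Big),\qquad\mathbb E\int u_1^2=\int V+o\Big(\frac1{Nh}\Big).\tag{12}
$$

The first formula holds at regular interior points, by (5) with $\nu=2$. The second follows by bounded convergence.

**The remainder.** We have $|B(v)|\le C\|v\|_\infty$, so $\|b\|\le Ch^{3/2}$ by Lemma 1. Put $Z=\sum_e\|z_e\|$, and recall that $z_e=N_e^{-1}\sum_i\epsilon_e^{(i)}K_{x_e^{(i)}}$ with $\|K_x\|^2\le C/h$. Expand $\|z_e\|^2$ and $\|z_e\|^4$. Every term in which some sample index occurs exactly once has mean zero, so

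$$
\mathbb EZ^2\le\frac{C\,\mathbb E\upsilon^2}{Nh},\qquad\mathbb EZ^4\le\frac{C\,\mathbb E\upsilon^4}{(Nh)^2}.\tag{13}
$$

These bounds hold for any centered $\upsilon$.

**Parts (b) and (c).** Lemmas 1 and 3 give $|u_2(x)|\le Ch^{-1/2}S^2$. By (13),

$$
\big(\mathbb E|u_2(x)|\big)^2\le C\big(h^5+N^{-2}h^{-3}\big).\tag{14}
$$

If $\mathbb E\upsilon^4<\infty$, the same bound holds for $\mathbb Eu_2(x)^2$. The right side of (14) is $o(\kappa)$ when $Nh^2\to\infty$. It is both $o(h^4)$ and $o(1/(Nh))$ when $N^{-4/7}\ll h^2\ll N^{-1/3}$.

The bias is $u_0(x)+\mathbb Eu_2(x)$, and the variance is that of $u_1(x)+u_2(x)$. So (10), (12) and Cauchy–Schwarz prove (b), (c) and the last sentence of the theorem.

**Part (a).** The first equality is Tonelli's theorem and the definition of variance. For the second, fix $\delta>0$. By truncating and centering, write $\upsilon=\upsilon'+\upsilon''$, where both parts have mean zero, $\upsilon'$ is bounded, and $\mathbb E(\upsilon'')^2\le\delta$. Let $Z'$ and $Z''$ be the corresponding versions of $Z$.

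Then $S\le2\max(\|b\|+Z',\,Z'')$, so $\min(S^2,S^4)\le16(\|b\|+Z')^4+4(Z'')^2$. Lemmas 1 and 3 and (13) give

$$
\mathbb E\int u_2^2\le Ch^6+\frac{C_\delta}{(Nh)^2}+\frac{C\delta}{Nh}.
$$

Since $Nh\to\infty$ and $\delta$ is arbitrary, $\mathbb E\int u_2^2=o(\kappa)$. Finally, $\mathbb E\int(u_0+u_1)^2=\int u_0^2+\mathbb E\int u_1^2$. Part (a) now follows from (11), (12) and Cauchy–Schwarz. ∎

### A.5 Proof of Proposition 2

The convergence $\hat M\to M$ does not involve the $\eta_e$. Since $M$ is positive definite, $\hat A^{-1}$ and $(D+M)^{-1}$ are bounded uniformly in the $\eta_e$. Their difference is $\hat A^{-1}(M-\hat M)(D+M)^{-1}$, which tends to zero uniformly. Appendix A.4 therefore applies once Lemma 3 is proved with a constant independent of the $\eta_e$. Let $u=\hat f-f_*$, and let $S_0>0$ be a small constant.

Suppose first that $S\le S_0$. For a real vector $a$ indexed by the domains,

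$$
g(p^\top a)=\hat Ma-\xi+G(a),\qquad|G(a)|\le C(|a|^2+S|a|),
$$

with $G$ continuous. Choose a constant $C_1$ large and then $S_0$ small. The map $a\mapsto\hat A^{-1}(\xi-G(a))$ then sends the ball $|a|\le C_1S$ into itself, so it has a fixed point by Brouwer's theorem. At that point $g(p^\top a)=-Da$, and the IRM penalty equals

$$
a^\top Da\le a^\top\hat Aa=a^\top(\xi-G(a))\le CS^2.
$$

Thus $J(u)\le J(p^\top a)\le CS^2$, and $\|u\|\le CS$. This bound was all that (8) and (9) required. Now (9) gives $|\gamma|\le CS+CS_0|\gamma|$. After decreasing $S_0$ we obtain (7), and the proof of Lemma 3 concludes as before.

Suppose next that $S>S_0$. The zero predictor has no IRM penalty, so

$$
J(u)\le J(-f_*)=\|f_*+b+z\|^2\le CS^2.
$$

Hence $\|u_2\|\le\|u\|+\|u_0\|+\|u_1\|\le CS\le CS^2/S_0$, as required. ∎
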